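# When Bayesian Persuasion Matches a Protection Mandate: SIS Epidemics on Networks with Public Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether private alerts alone can stop a stochastic susceptible-infected-susceptible epidemic on a network whenever a universal protection mandate can. The agents are myopic and act on their current alert and a current public report, without recalling earlier ones. We assume that an agent who knew its status would adopt protection exactly when infected. On networks of subexponential growth, with the exact prevalence public, we show that a scheme which all agents willingly follow can eradicate the disease exponentially fast if and only if the mandate can. This holds however weak the incentive of infected agents is. We then consider large bounded-degree networks with rare imported infections. There, persuasion suppresses the long-run prevalence for all parameters that make the mandate exponentially stable, and all public reports with boundedly many values, if and only if the networks contain no expander of linear size.

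## I. Introduction

When infections are asymptomatic, an authority can order everyone to adopt protection, or it can send personal alerts and let individuals decide. A mandate imposes its cost on the whole population. Alerts are cheap, but they must be credible, since a person who is warned too often without being infected stops responding.

Hota, Satapathi and Maitra [1] formulated this tension as a Bayesian persuasion problem [4], [5] for the susceptible-infected-susceptible (SIS) epidemic. Their agents know the current prevalence and receive a noisy signal about their own status. They showed that a moderate rate of false alarms can lower the endemic level, while a high rate can raise it. Subsequent works derived the best static signal under further assumptions and computed dynamic signals numerically [2], and obtained recommendations that minimize prevalence one step ahead [3]. The analysis in [1], [2] concerns a well-mixed population in which even universal protection leaves the disease endemic. Other works examine signals about the overall severity of an epidemic [6], [7].

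These results leave open whether credible alerts can move the epidemic threshold. The obstacle is that false alerts are credible only in proportion to true ones. As the prevalence falls, and the public sees it fall, the number of susceptible agents who can be persuaded falls with it.

Network structure is known to govern containment when compliance is taken for granted. It controls extinction times [8] and the effect of tracing and isolation [11], [12]. The closest structural results are those of Drakopoulos, Ozdaglar and Tsitsiklis [9], [10], who relate the curing budget needed for fast extinction to the CutWidth of the graph. Their budget is exogenous and can be spent anywhere. Ours is generated by the infection itself, and constrains each agent separately at each time and each value of the public report.

In this paper, we place the rewards of [1] on the exact Markovian SIS process. The sender observes the network and its state. As in [1], the agents are myopic and do not recall past signals. We assume that an informed agent would adopt protection exactly when infected.

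We first show that on networks of subexponential growth, with the exact prevalence public, persuasion achieves exponentially fast eradication exactly when the mandate does (Theorem 1). On lattices, if protection multiplies susceptibility by $\alpha$, persuasion thus raises the threshold of full information disclosure by the largest possible factor, $1/\alpha$. We next characterize the bounded-degree networks on which persuasion suppresses rare imported infections whenever the mandate is exponentially stable, whatever bounded report is public. They are those with no expander of linear size (Theorem 2). Finally, we prove lower bounds for expanders and random regular graphs (Theorems 3 and 4). These imply that in a well-mixed population with the exact prevalence public, persuasion cannot move the threshold at all.

## II. Problem Formulation

### A. Infection States and Signalling Scheme

The agents are the $n$ vertices of a graph $G=(V,E)$ with adjacency matrix $A$ and degrees at most $d$. Let $X_t\subseteq V$ be the infected set and $y(t)=|X_t|/n$ the prevalence. The graph and $X_0$ are commonly known.

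At time $t$, everyone observes a *public report* $Z_t=\psi(X_t)$, where the function $\psi$ is outside the sender's control. The *exact report* is $\psi(X)=|X|$.

The sender commits to a *scheme*. This is a process $a_v(t)\in[0,1]$, $v\in V$, that depends measurably on the history of the epidemic and on private randomness. Agent $v$ receives the alert $\bar{\mathtt I}$ with probability $a_v(t)$, and the signal $\bar{\mathtt S}$ otherwise. The alert recommends protection ($\mathtt P$), and $\bar{\mathtt S}$ recommends remaining unprotected ($\mathtt U$). As in [1], only these probabilities enter the transition rates.

### B. Epidemic Evolution under Protection Adoption

An infected agent transmits along each edge at rate $\beta_{\mathtt P}>0$ if protected, and at rate $\beta_{\mathtt U}>\beta_{\mathtt P}$ otherwise. Protection multiplies the susceptibility of an agent by $\alpha\in(0,1)$. When recommendations are followed, a susceptible agent $v$ becomes infected at rate
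$$h+\big(1-(1-\alpha)a_v\big)\lambda_v,\qquad \lambda_v:=\sum_{u\in X_t,\;u\sim v}\big(\beta_{\mathtt P}a_u+\beta_{\mathtt U}(1-a_u)\big).\tag{1}$$
Here $h\ge0$ is the rate of imported infections. Infected agents recover at rate $\gamma>0$. When $h=0$, we write $\tau$ for the extinction time.

### C. Rewards and Utilities

Following [1], an infected agent receives $-C_{\mathtt P}$ if protected and $-C_{\mathtt U}$ otherwise. A susceptible agent loses $L>0$ times its infection rate, and also pays $C_{\mathtt P}$ if protected. The gain from protection is therefore
$$\Delta_v(t)=\begin{cases}C_{\mathtt U}-C_{\mathtt P},& v\in X_t,\\ (1-\alpha)L\lambda_v-C_{\mathtt P},& v\notin X_t.\end{cases}$$
Each agent knows the scheme, its own vertex, the time, the current report and its current signal. It maximizes its expected instantaneous reward given this information.

## III. Equilibrium Characterization

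We impose the following assumption throughout.

**Assumption 1.** $(1-\alpha)L\beta_{\mathtt U}d<C_{\mathtt P}<C_{\mathtt U}$.

The second inequality is taken from [1]. The first is a network analogue of [2, Assumption 2]. It says that an agent who knows it is susceptible declines protection, so that any protection of susceptible agents must come from persuasion.

**Definition 1.** A scheme is *obedient* if, for all $v$, $t$ and $z$,
$$\mathbb E[a_v\Delta_v;\,Z_t=z]\;\ge\;0\;\ge\;\mathbb E[(1-a_v)\Delta_v;\,Z_t=z].\tag{2}$$

This is the usual condition for following the recommendations to be an equilibrium [5].

*Remark 1.* An agent who sees the exact report but regards its vertex as uniformly random has prior $y(t)$, as in [1]. Summing (2) over $v$ shows that such an agent also obeys. Conversely, if myopic agents best respond to richer signals, or recall their histories, their actions still satisfy (2) by the tower property. Our lower bounds cover these cases as well.

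### A. Full Information Disclosure and the Mandate

Under full information disclosure (FID), exactly the infected agents adopt protection. For $h=0$, the epidemic is then the contact process [13] with infection rate $\beta_{\mathtt P}$.

The *mandate* imposes $a_v\equiv1$ and gives the contact process with rate $\alpha\beta_{\mathtt P}$. By (1), the infected set under any scheme can be coupled to contain the infected set under the mandate.

Let $M_t(w,v)$ be the probability that $w$ is infected at time $t$ under the mandate, when $X_0=\{v\}$ and $h=0$. This matrix is symmetric by self-duality [13]. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition 2.** The mandate is *effective* on a family of graphs if there are $C_0\ge1$ and $c_0>0$ such that $\|M_t\|\le C_0e^{-c_0t}$ for all $t\ge0$ and all graphs in the family.

Since $M_t\le e^{t(\alpha\beta_{\mathtt P}A-\gamma I)}$ entrywise [8], it suffices that $\alpha\beta_{\mathtt P}\sup\|A\|<\gamma$. In particular, $\alpha\beta_{\mathtt P}d<\gamma$ suffices.

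### B. Equilibrium under Partial Information Disclosure

We first express obedience as a budget on false alerts. Define
$$\kappa:=\frac{C_{\mathtt U}-C_{\mathtt P}}{C_{\mathtt P}},\qquad \bar\kappa:=\frac{C_{\mathtt U}-C_{\mathtt P}}{C_{\mathtt P}-(1-\alpha)L\beta_{\mathtt U}d}.$$

**Proposition 1.** *A scheme that alerts every infected agent is obedient if, for all $v,t,z$,*
$$\mathbb E[a_v;\,v\notin X_t,\,Z_t=z]\le\kappa\,\mathbb P(v\in X_t,\,Z_t=z).\tag{3}$$
*Conversely, every obedient scheme satisfies (3) with $\bar\kappa$ in place of $\kappa$.*

*Proof.* On $\{v\in X_t\}$ we have $\Delta_v=C_{\mathtt U}-C_{\mathtt P}$. On $\{v\notin X_t\}$ we have
$$-C_{\mathtt P}\le\Delta_v\le-\big(C_{\mathtt P}-(1-\alpha)L\beta_{\mathtt U}d\big)<0.$$
If all infected agents are alerted, the lower bound and (3) give the first inequality in (2). The second holds because $(1-a_v)\Delta_v\le0$. The converse follows by inserting the upper bound in the first inequality of (2). ∎

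For a family of graphs, let $\mathrm{Vol}(r)$ be the largest number of vertices in a ball of radius $r$. The family has *subexponential growth* if $\log \mathrm{Vol}(r)=o(r)$. We can now state our main results, whose proofs are in the appendix.

**Theorem 1.** *Let Assumption 1 hold, let $h=0$, and let the report be exact. For a family $\mathcal G$ of subexponential growth with degrees at most $d$, the following are equivalent.*

1. *The mandate is effective on $\mathcal G$.*
2. *There are $C,c>0$ such that, for every $G\in\mathcal G$ and every $X_0$, some obedient scheme satisfies $\mathbb E|X_t|\le C|X_0|e^{-ct}$ for all $t\ge0$.*

*Such a scheme has $\mathbb E\tau\le c^{-1}\big(1+\log(C|X_0|)\big)$ when $X_0\neq\emptyset$.*

Let $\lambda_c$ be the critical value of the contact process on $\mathbb Z^D$. Below $\lambda_c$, the expected size of the process started from one site decays exponentially [14]. Above $\lambda_c$, the expected extinction time of a fully infected box is exponential in its volume [13], [15]. With Theorem 1 and the coupling to the mandate, these facts give the following.

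**Corollary 1.** *Consider cubic boxes of $\mathbb Z^D$ with $n$ vertices, under the hypotheses of Theorem 1. If $\beta_{\mathtt P}/\gamma<\lambda_c/\alpha$, some obedient scheme has $\mathbb E\tau=O(\log n)$. If $\beta_{\mathtt P}/\gamma>\lambda_c/\alpha$ and $X_0=V$, every scheme has $\mathbb E\tau\ge e^{\Omega(n)}$. Under FID, the same transition occurs at $\beta_{\mathtt P}/\gamma=\lambda_c$.*

For general networks, we consider the best long-run prevalence
$$Y(G,\psi,h):=\max_{X_0}\ \inf_{\text{obedient schemes}}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,y(s)\,ds.$$
Let $\phi>0$ and $0<\sigma\le1/2$. A set $H\subseteq V$ is a *$(\phi,\sigma)$-expander* if every $S\subseteq H$ with $|S|\le\sigma|H|$ sends at least $\phi|S|$ edges to $H\setminus S$.

**Theorem 2.** *Let $G_n$ be graphs with $n\to\infty$ vertices and degrees at most $d$. The following are equivalent.*

1. *For all $\varepsilon,\phi>0$, only finitely many $G_n$ contain a $(\phi,1/2)$-expander with at least $\varepsilon n$ vertices.*
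2. *One can delete $o(n)$ edges of $G_n$ so that all components have size at most $s_n=o(n)$.*
3. *For all parameters that satisfy Assumption 1 and make the mandate effective on $(G_n)$,*
$$\lim_{h\downarrow0}\ \sup_{(\psi_n)}\ \limsup_{n\to\infty}Y(G_n,\psi_n,h)=0,$$
*where the supremum is over sequences of reports with a bounded number of values.*

*Moreover, if statement 2 holds and the parameters are as in statement 3, there are $C,\theta>0$ such that*
$$\limsup_{n\to\infty}Y(G_n,\psi_n,h)\le Ch^\theta\tag{4}$$
*for all $h>0$ and all reports $\psi_n$ with $k_n$ values, provided $s_n\log k_n=o(n)$.*

The necessity of statement 1 rests on the next bound.

**Theorem 3.** *Let Assumption 1 hold, let $H$ be a $(\phi,\sigma)$-expander with $N$ vertices, and let $\psi(X)=\lfloor k|X\cap H|/N\rfloor$ for an integer $1\le k\le N$. Suppose that*
$$b:=\beta_{\mathtt P}\big(\phi-\bar\kappa\min\{d,\sigma N\}\big)>\gamma,$$
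*and put $\rho=\gamma/b$.*

1. *If $h=0$, $k=N$ and $X_0\supseteq H$, every obedient scheme satisfies $\mathbb P(\tau\le t)\le tbN\rho^{\sigma N-1}$.*
2. *If $h>0$, $\sigma k\ge2$ and $\rho^{\sigma k/2-1}\le h/(4b)$, then $Y(G,\psi,h)\ge\sigma N/(4n)$.*

On random regular graphs, the obstruction extends down to the FID threshold when the incentive is weak. This threshold is $\lambda_1(\mathbb T_d)$, the critical value for survival on the $d$-regular tree [16].

**Theorem 4.** *Let $G_n$ be a uniformly random $d$-regular graph with $d\ge4$, let $\psi$ be exact, and let $\beta_{\mathtt P}/\gamma>\lambda_1(\mathbb T_d)$. There are $\kappa_0,y_0>0$, depending only on $d$ and $\beta_{\mathtt P}/\gamma$, with the following property. If Assumption 1 holds and $\bar\kappa\le\kappa_0$, then for every fixed $h>0$ we have $Y(G_n,\psi,h)\ge y_0$ with probability tending to one.*

### C. Discussions

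The scheme behind Theorems 1 and 2 works in rounds. In each round, the sender divides the network into cells and secretly assigns each cell a random priority. It alerts all infected agents, and alerts their contacts in order of priority for as long as the alerts remain credible.

Cells of high priority are cleared first. They then need few false alerts, which frees the budget for lower priorities. An alerted agent obeys because it may live in a cell that has not been cleared. The public report says little about any one cell, since there are many nearly independent cells. An expander cannot be divided in this way.

The construction works with any smaller positive value of $\kappa$. Thus, in Theorem 1, every alert can be made correct with posterior probability at least $0.99$, at the expense of the constants. By (3), the expected number of protected agents is at most $(1+\kappa)\mathbb E|X_t|$, compared with $n$ under the mandate.

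The bound (4) allows the exact report whenever $s_n=o(n/\log n)$. By the planar separator theorem [20], this includes all planar graphs of bounded degree. The report that defeats the sender in Theorem 2 is the rounded prevalence within an expander. When the whole network is an expander, this is the rounded overall prevalence.

*Remark 2.* Our schemes remain obedient if the agents learn the entire history up to the start of the current round. We do not claim this for agents who recall signals or reports within a round. We also make no claim of computational efficiency, and the constants are not optimized.

## IV. Illustrative Examples

The following parameters, with any $\varepsilon>0$, satisfy Assumption 1 for $d=4$.

| $\alpha$ | $\beta_{\mathtt P}$ | $\beta_{\mathtt U}$ | $\gamma$ | $L$ | $C_{\mathtt P}$ | $C_{\mathtt U}$ |
|---|---|---|---|---|---|---|
| 0.2 | 1.2 | 1.5 | 1 | 1 | 10 | $10+\varepsilon$ |

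We compare three networks under the exact report, starting from $X_0=V$. The mandate is effective on all three because $4\alpha\beta_{\mathtt P}=0.96<\gamma$.

*Square lattice.* Since $\lambda_c\le1$ in two dimensions [13], the expected extinction time under FID is exponential in $n$. By Corollary 1, persuasion reduces it to $O(\log n)$ for every $\varepsilon>0$.

*Random 4-regular graph.* Here $\lambda_1(\mathbb T_4)\le1/2$ [13]. For small $\varepsilon$, Theorem 4 shows that the prevalence in a large population stays above a positive constant, however small $h>0$ is.

*Well-mixed population.* Take the complete graph, and multiply both transmission rates by $4/(n-1)$. Theorem 3 applies with $H=V$ and $\phi=(1-\sigma)n$, so that $b\ge4.8(1-\sigma-\bar\kappa\sigma)>1$ for small $\sigma$. Extinction therefore takes exponential time for every fixed $\varepsilon$, however large. The same calculation applies whenever the total transmission rate of a protected agent exceeds $\gamma$, which is the FID threshold.

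## V. Conclusion and Future Work

We showed that, for myopic agents without recall and under Assumption 1, the power of credible alerts depends on the geometry of the contact network. On networks of subexponential growth they attain the threshold of a universal mandate, even when the exact prevalence is public. Among bounded-degree networks, expanders of linear size are the only obstruction to suppression in the sense of Theorem 2.

Several questions remain open. We do not know whether the mandate threshold is attainable when agents recall all their alerts or are forward-looking. It would also be useful to identify the networks of exponential growth for which Theorem 1 holds, to remove the factor $\log k_n$ for the exact report, and to allow a sender who observes infections imperfectly.

## Appendix: Proofs of the Theorems

We rescale time so that $\gamma=1$, and write $\beta=\beta_{\mathtt P}$.

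The schemes constructed below alert every infected agent, and we realize them on Harris's graphical representation [13]. Each vertex carries Poisson processes of recoveries (rate $1$) and imports (rate $h$). Each ordered pair of neighbors carries a Poisson process of arrows (rate $\beta$), and each arrow has an independent uniform mark in $[0,1]$.

An arrow from an infected vertex infects a susceptible vertex $v$ when its mark exceeds $(1-\alpha)a_v$. We call an arrow *strong* if its mark exceeds $1-\alpha$, and *weak* otherwise. The mandate process uses exactly the strong arrows.

### A. Construction of the Scheme

Suppose that the mandate is effective. Fix $X_0$, integers $J,T\ge1$, and a partition of $V$ into cells. Let $G'$, with adjacency matrix $A'$, be obtained by deleting the edges between cells. Let $\partial$ be the set of endpoints of the deleted edges. Put
$$\delta=\min\Big\{\frac12,\frac{\kappa c_0}{4e^2C_0d}\Big\},\qquad p_j=\delta(1-\delta)^j\quad(0\le j<J),\qquad p_J=(1-\delta)^J.$$

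Given functions $q_v^j:[0,T]\to[0,1]$, let $X^j$ be the epidemic on $G'$, started from $X_0$, in which $a_v=q^j_v(t)$ for susceptible $v$. We call $j$ the *level*; a lower level has a higher priority. Write
$$x^j_v(t)=\mathbb P(v\in X^j_t),\qquad \bar x=\sum_{j=0}^Jp_jx^j,\qquad w(t)=e^{-c_0t/2}\sqrt{|X_0|}+h\sqrt n.$$

**Lemma 1.** *There are measurable functions $q^j_v$ such that, for all $t\le T$, $v\in V$ and $B\subseteq V$,*
$$\sum_jp_j\,q^j_v\,(A'x^j)_v\le\kappa\bar x_v,\tag{5}$$
$$\sum_{v\in B}\bar x_v(t)\le C_14^J\sqrt{|B|}\;w(t)+(1-\delta)^J|B|,\tag{6}$$
*where $C_1$ depends only on $C_0$ and $c_0$.*

*Proof.* The case $w\equiv0$ is trivial, so assume $w>0$.

**Step 1: Definition.** Let $\Sigma^j_v=\sum_{i\le j}p_i(A'x^i)_v$ and $\Sigma_v^{-1}=0$. With the convention $0/0=0$, set
$$q^j_v=\begin{cases}1,&\Sigma^j_v\le\kappa\bar x_v,\\[2pt] \dfrac{(\kappa\bar x_v-\Sigma^{j-1}_v)_+}{p_j(A'x^j)_v},&\text{otherwise.}\end{cases}$$
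This rule spends the budget $\kappa\bar x_v$ in increasing order of $j$, so (5) holds.

The rule makes the forward equations of $X^0,\dots,X^J$ a nonlinear system for their laws. The factor $q^j_v$ is continuous in these laws wherever $(A'x^j)_v>0$. Every term containing it is bounded by a constant times $(A'x^j)_v$. The vector field is therefore continuous. It preserves probability vectors, so Peano's theorem gives a solution on $[0,T]$. With $q$ frozen along this solution, the equations are linear, and uniqueness identifies the solution with the laws of the $X^j$.

If $q^j_v<1$, then $q^{j+1}_v=0$. Hence $q^j_v$ is nonincreasing in $j$, and $X^0_t\subseteq\dots\subseteq X^J_t$. In particular, $\bar x_v\ge(1-\delta)^jx^j_v$. Since $q^j_v<1$ implies $\kappa\bar x_v<\Sigma_v^j$, and $\delta\le1/2$, we obtain for $j<J$
$$q^j_v(t)<1\ \Longrightarrow\ x^j_v(t)\le\frac\delta\kappa\sum_{i\le j}2^{j-i}(A'x^i(t))_v.\tag{7}$$

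**Step 2: Infections through weak arrows.** Fix $j<J$. We have $\dot x^j_v=-x^j_v+\iota_v$, where $\iota_v\ge0$ is the expected rate at which $v$ becomes infected. Thus $e^tx^j_v(t)$ is nondecreasing. The same holds at every level, and for the entries of $e^tM_t$.

Let $f_v\le\iota_v$ be the part of this rate due to weak arrows. It vanishes when $q^j_v=1$. We claim that, for integers $1\le r\le T$,
$$\int_{r-1}^rf_v(s)\,ds\le\frac{e\delta}{\kappa}\sum_{i\le j}2^{j-i}(A'x^i(r))_v.\tag{8}$$
If $q^j_v=1$ throughout $[r-1,r]$, the left side is zero. Otherwise, let $t^*$ be the supremum of the times in this interval at which $q_v^j<1$. Then
$$\int_{r-1}^rf_v\,ds\le\int_{r-1}^{t^*}e^{s-r+1}\iota_v(s)\,ds\le e^{t^*-r+1}x^j_v(t^*).$$
By continuity, the inequality in (7) holds at $t^*$. Combining it with $x^i(t^*)\le e^{r-t^*}x^i(r)$ proves (8).

**Step 3: Recursion over levels.** Trace an infection present at an integer time $\ell\le T$ backwards through the strong arrows that transmitted it. The chain starts in $X_0$, at an import, or at an infection through a weak arrow. Future arrows and recoveries are independent of the past, so a union bound gives, entrywise,
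$$x^j(\ell)\le M_\ell\mathbf 1_{X_0}+h\int_0^\ell M_s\mathbf 1\,ds+\int_0^\ell M_{\ell-s}f(s)\,ds.$$
The first two terms together have norm at most $C_2w(\ell)$, where $C_2=C_0\max\{1,1/c_0\}$.

Let $N_i=\max_{\ell\in\{0,\dots,T\}}\|x^i(\ell)\|/w(\ell)$. For $1\le r\le\ell$ and $s\in[r-1,r]$, we have
$$M_{\ell-s}\le eM_{\ell-r+1},\qquad w(r)\le e^{c_0(\ell-r+1)/2}w(\ell).$$
By (8) and $\|A'\|\le d$, the third term has norm at most
$$\frac{e^2C_0d\,\delta}{\kappa}\Big(\sum_{u\ge1}e^{-c_0u/2}\Big)\,w(\ell)\sum_{i\le j}2^{j-i}N_i\le\frac{w(\ell)}2\sum_{i\le j}2^{j-i}N_i.$$
Here we used $\sum_{u\ge1}e^{-c_0u/2}\le2/c_0$ and the choice of $\delta$. Absorbing the term $i=j$ yields
$$N_j\le2C_2+\sum_{i<j}2^{j-i}N_i.$$
Since $\sum_{i<j}2^{j-i}4^i=4^j-2^j$, induction gives $N_j\le2C_24^j$ for all $j<J$.

Finally, $\bar x_v(t)\le x^{J-1}_v(t)+p_J\le e\,x^{J-1}_v(\lceil t\rceil)+p_J$. The Cauchy–Schwarz inequality gives (6) with $C_1=eC_2$. ∎

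Inequality (5) ignores both the public report and the deleted edges. The next lemma accounts for them. Let $Q$ be the sum of the squared sizes of the cells, where for $h=0$ we include only the cells that meet $X_0$. We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 2.** *For every report $\psi$, there is a scheme on $G$ over $[0,T]$ that alerts all infected agents, satisfies (3), and has*
$$\mathbb E|X_t|\le\sum_{v}\bar x_v(t)+C_T\sup_{s\le T}\Big[\sum_{v\in\partial}\bar x_v(s)+\sqrt{Q\,\mathrm{Ent}(Z_s)}\Big]\tag{9}$$
*for $t\le T$, where $C_T=(1+\kappa)\beta dT\,e^{\beta d(1+d)T}$.*

*Proof.* **Step 1: Definition.** Assign the cells independent levels with law $(p_j)$, and let $j(v)$ be the level of the cell of $v$. For $S\subseteq V$, define the intended false alert
$$\hat a_v(S)=q^{j(v)}_v(t)\,\mathbf 1\{v\notin S\text{ and }v\text{ has a }G'\text{-neighbor in }S\}.$$
A susceptible agent is alerted with probability $a_v=\hat a_v(X_t)\chi_v(t,Z_t)$, where
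$$\chi_v(t,z)=\min\Big\{1,\ \frac{\kappa\,\mathbb P(v\in X_t,\,Z_t=z)}{\mathbb E[\hat a_v(X_t);\,Z_t=z]}\Big\},$$
and $\chi_v=1$ if the denominator vanishes. Then (3) holds by construction.

In the forward equation for the joint law of $X_t$ and the levels, every term containing $\chi_v(t,z)$ is bounded by a constant times this denominator. The vector field is thus bounded, measurable in $t$ and continuous in the law. Existence follows as in Lemma 1, now from Carathéodory's theorem.

**Step 2: Comparison with independent cells.** Let $\tilde X$ agree with $X^j$ on each cell of level $j$. Its restrictions to distinct cells, together with their levels, are independent. Moreover, $\mathbb P(v\in\tilde X_t)=\bar x_v(t)$. Since $a_v\le q_v^{j(v)}$ for susceptible $v$, we have $\tilde X_t\subseteq X_t$.

Put $\mathcal D(t)=\mathbb E|X_t\setminus\tilde X_t|$. A vertex $v$ can enter $X_t\setminus\tilde X_t$ only through an arrow of one of three kinds:

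- an arrow from $X_t\setminus\tilde X_t$;
- an arrow from $\tilde X_t$ along a deleted edge;
- an arrow from $\tilde X_t$ within $G'$, with mark between $(1-\alpha)a_v$ and $(1-\alpha)\hat a_v(X_t)$.

Therefore
$$\dot{\mathcal D}\le\beta d\Big(\mathcal D+\sum_{v\in\partial}\bar x_v+\mathcal R\Big),\qquad\mathcal R:=\sum_v\mathbb E\big[\hat a_v(X_t)(1-\chi_v(t,Z_t))\big].\tag{10}$$
By the definition of $\chi_v$,
$$\mathcal R=\sum_{v,z}\Big(\mathbb E\big[\hat a_v(X_t)-\kappa\mathbf 1\{v\in X_t\};\,Z_t=z\big]\Big)_+.$$
Let $g_v=\hat a_v(\tilde X_t)-\kappa\mathbf 1\{v\in\tilde X_t\}\in[-\kappa,1]$. By (5), $\mathbb Eg_v\le0$. Checking the cases $v\in X_t$ and $v\notin X_t$ separately shows that
$$\hat a_v(X_t)-\kappa\mathbf 1\{v\in X_t\}\le g_v+\mathbf 1\{v\text{ has a neighbor in }X_t\setminus\tilde X_t\}.$$
It follows that
$$\mathcal R\le d\,\mathcal D+\sum_{v,z}\big(\mathbb E[g_v;\,Z_t=z]\big)_+.\tag{11}$$

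**Step 3: Effect of the report.** For each $z$, define the deterministic set $V_z=\{v:\mathbb E[g_v;Z_t=z]>0\}$, and let $\Phi_z=\sum_{v\in V_z}g_v$. The last sum in (11) equals $\mathbb E\Phi_{Z_t}$.

For fixed $z$, the variable $\Phi_z$ has nonpositive mean and is a sum of independent contributions from the cells. The contribution of a cell $P$ lies in an interval of length $(1+\kappa)|P|$. It vanishes if $h=0$ and $P$ does not meet $X_0$. Hoeffding's lemma gives, for $\zeta>0$,
$$\mathbb Ee^{\zeta\Phi_z}\le e^{\zeta^2(1+\kappa)^2Q/8}.$$

We now use an inequality of Russo and Zou [17], whose short proof we include. Let $\pi$ be the law of $Z_t$. By Jensen's inequality,
$$\zeta\,\mathbb E\Phi_{Z_t}-\mathrm{Ent}(Z_t)=\mathbb E\log\big(\pi(Z_t)e^{\zeta\Phi_{Z_t}}\big)\le\log\sum_z\pi(z)\,\mathbb Ee^{\zeta\Phi_z}\le\frac{\zeta^2(1+\kappa)^2Q}{8}.$$
Optimizing over $\zeta$ gives $\mathbb E\Phi_{Z_t}\le(1+\kappa)\sqrt{Q\,\mathrm{Ent}(Z_t)}$. We insert this in (11) and (10). Since $\mathcal D(0)=0$, Grönwall's inequality yields (9). ∎

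To obtain a scheme for all times, we restart this construction at times $T,2T,\dots$ from the current infected set, with fresh levels. The partition may depend on that set. Inequality (3) then holds conditionally on the history up to the start of each round, and hence unconditionally. By Proposition 1, the resulting scheme is obedient.

### B. Proof of Theorem 1

Suppose statement 2 holds. Taking $X_0=\{v\}$ and comparing with the mandate shows that every column sum of $M_t$ is at most $Ce^{-ct}$. As $M_t$ is symmetric and nonnegative, $\|M_t\|\le Ce^{-ct}$, which is statement 1. The bound on $\mathbb E\tau$ follows by integrating $\mathbb P(\tau>t)\le\min\{1,\mathbb E|X_t|\}$.

Now suppose statement 1 holds, and consider a round that starts with $m=|X_0|\ge1$.

**Step 1: Length of the round.** Let $\Gamma$ be the set of vertices reachable from $X_0$ by a time-ordered chain of arrows in $[0,T]$. It contains all the infected sets considered above. The expected number of such chains with $r$ arrows is at most $m(\beta dT)^r/r!$.

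Let $B$ be the set of vertices within distance $R=\lceil(4\beta d+2)T\rceil$ of $X_0$. Then $|B|\le m\mathrm{Vol}(R)$, and
$$\mathbb E|\Gamma|\le me^{\beta dT},\qquad\mathbb E|\Gamma\setminus B|\le m2^{-R}e^{2\beta dT}\le me^{-T}.$$
Take $J=\lfloor c_0T/(4\log4)\rfloor$. For every partition, (6) gives
$$\frac1m\sum_v\bar x_v(T)\le C_1e^{-c_0T/4}\sqrt{\mathrm{Vol}(R)}+(1-\delta)^J\mathrm{Vol}(R)+e^{-T}.$$
By subexponential growth, the right side tends to zero as $T\to\infty$. Fix $T$ so that it is at most $1/4$ and $J\ge1$.

**Step 2: The partition.** We use a weighted form of the ball-growing argument [18]. Give each vertex the weight $\mu(v)=\mathbb P(v\in\Gamma)$. Put $\varepsilon=(8C_Te^{\beta dT})^{-1}$, and choose an integer $r_0\ge1$ with $(1+\varepsilon)^{r_0}\ge\mathrm{Vol}(2r_0)=:s_*$.

In the graph induced on the unassigned vertices, let $B_r$ be the ball of radius $r$ around a vertex $v$ of largest weight. There is an $i\in\{0,\dots,r_0-1\}$ with
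$$\mu(B_{2i+2}\setminus B_{2i})\le\varepsilon\mu(B_{2i}).$$
Indeed, otherwise $\mu(B_{2r_0})>(1+\varepsilon)^{r_0}\mu(v)\ge s_*\mu(v)$, which contradicts the choice of $v$.

Make $B_{2i+1}$ a cell, and repeat. Every edge from this cell to an unassigned vertex has both ends in $B_{2i+2}\setminus B_{2i}$. We therefore obtain cells of size at most $s_*$ with $\mu(\partial)\le\varepsilon\mu(V)$. Since $\bar x_v(s)\le\mu(v)$, the boundary term contributes at most $m/8$ to (9).

**Step 3: Contraction.** At most $m$ cells meet $X_0$, so $Q\le ms_*^2$. A nonnegative integer random variable with mean at most $u$ has entropy at most $1+\log(1+u)$, because the geometric law maximizes entropy. Hence (9) gives
$$\mathbb E|X_T|\le\frac m4+\frac m8+C_Ts_*\sqrt{m\big(1+\log(1+me^{\beta dT})\big)}.$$
There is thus an integer $m_0\ge1$, independent of $G$ and $X_0$, such that $\mathbb E|X_T|\le m/2$ whenever $m>m_0$.

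If $1\le m\le m_0$, then $\mathbb E|X_T|\le m_0e^{\beta dT}$. In this case $X_T=\emptyset$ with probability at least
$$\pi_0=\big((1-e^{-T})e^{-\beta dT}\big)^{m_0},$$
since it suffices that each vertex of $X_0$ recovers and emits no arrow during the round.

Define $W(m)=m+K\mathbf 1\{m>0\}$ with $K=2m_0e^{\beta dT}/\pi_0$. The two cases give
$$\mathbb EW(|X_T|)\le\varrho\,W(m),\qquad\varrho:=\max\Big\{\frac{m_0/2+K}{m_0+K},\ 1-\frac{\pi_0}2\Big\}<1.$$
Iterating over rounds, we conclude that
$$\mathbb E|X_t|\le e^{\beta dT}(1+K)\,|X_0|\,\varrho^{\lfloor t/T\rfloor}.$$
This is statement 2. ∎

### C. Proof of Theorem 2

**Statement 1 implies statement 2.** This is the standard splitting argument relating expansion to separators (see, e.g., [19]). Fix $\varepsilon\in(0,1)$ and put $\phi=\varepsilon/(1+\log_2(1/\varepsilon))$. Start with the single part $V$.

For large $n$, any part $H$ with at least $\varepsilon n$ vertices contains a set $S$ with $|S|\le|H|/2$ that sends fewer than $\phi|S|$ edges to $H\setminus S$. Delete these edges, split $H$, and charge $\phi$ to each vertex of $S$.

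Each charge at least halves the part containing the vertex, so a vertex is charged at most $1+\log_2(1/\varepsilon)$ times. The process therefore deletes at most $\varepsilon n$ edges and leaves parts smaller than $\varepsilon n$. Letting $\varepsilon$ tend to zero slowly with $n$ gives statement 2.

**Statement 2 implies (4) and statement 3.** Use the components as cells in every round. Then $|\partial|=o(n)$, $Q\le ns_n$ and $\mathrm{Ent}(Z_s)\le\log k_n$. For fixed $J$ and $T$, the error term in (9) is $o(n)$, uniformly in the state at the start of the round.

Averaging (6), with $B=V$, over a round gives
$$\limsup_{n\to\infty}Y(G_n,\psi_n,h)\le C_14^J\Big(\frac2{c_0T}+h\Big)+(1-\delta)^J.$$
Let $T\to\infty$. For $h<1$, choose
$$J=\Big\lceil\frac{\log(1/h)}{\log(4/(1-\delta))}\Big\rceil,\qquad\theta=\frac{\log(1/(1-\delta))}{\log(4/(1-\delta))}.$$
Then $(1-\delta)^J\le h^\theta$ and $4^Jh\le4h^\theta$. This proves (4), which is trivial for $h\ge1$. The constants do not depend on the reports, so statement 3 follows.

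**Statement 3 implies statement 1.** Suppose that infinitely many $G_n$ contain a $(\phi,1/2)$-expander $H_n$ with at least $\varepsilon n$ vertices. Necessarily $\phi\le d$. Choose
$$\beta_{\mathtt P}=\frac4\phi,\quad\beta_{\mathtt U}=2\beta_{\mathtt P},\quad\alpha=\frac\phi{8d},\quad L=\frac1{2\beta_{\mathtt U}d},\quad C_{\mathtt P}=1,\quad C_{\mathtt U}=1+\frac\phi{4d}.$$
Assumption 1 holds, and the mandate is effective because $\alpha\beta_{\mathtt P}d=1/2$. Also $\bar\kappa\le\phi/(2d)$, so for large $n$ Theorem 3 applies with $b=\beta_{\mathtt P}(\phi-\bar\kappa d)\ge2$.

Given $h>0$, choose $k$, independent of $n$, as in part 2 of that theorem. The corresponding reports have at most $k+1$ values and give $Y\ge\varepsilon/8$ for infinitely many $n$. Hence statement 3 fails. ∎

### D. Proof of Theorem 3

Let $m=|X_t\cap H|$, and let $\mathcal B$ be the total rate of new infections in $H$. When $m\le\sigma N$, each vertex has at most $\min\{d,\sigma N\}$ infected neighbors in $H$. By (1) and expansion, in this case
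$$\mathcal B\ge\frac{hN}2+\beta\Big(\phi m-\min\{d,\sigma N\}\sum_{v\in H\setminus X_t}a_v\Big).$$
Call a value $z$ *low* if $z+1\le\sigma k$. For such a value, $Z_t=z$ implies $m<\sigma N$. Summing the converse part of Proposition 1 over $v\in H$, we obtain for low $z$
$$\mathbb E[\mathcal B-bm;\,Z_t=z]\ge\frac{hN}2\,\mathbb P(Z_t=z).$$

Define $W(m)=\sum_{i=m}^{N-1}\rho^{\lfloor ki/N\rfloor}$. An infection in $H$ decreases $W$ by $\rho^{Z_t}$. Since $k\le N$, a recovery in $H$ increases it by at most $\rho^{Z_t-1}=b\rho^{Z_t}$. The drift of $W$ is therefore at most $\rho^{Z_t}(bm-\mathcal B)$, and
$$\frac d{dt}\mathbb EW\le-\frac{hN}2\,\mathbb E[\rho^{Z_t};\,Z_t\text{ low}]+bN\rho^{\sigma k-1}.\tag{12}$$

For part 1, we have $W(N)=0$ and $W(0)\ge1$. Integrating (12) gives $\mathbb P(\tau\le t)\le\mathbb EW(|X_t\cap H|)\le tbN\rho^{\sigma N-1}$.

For part 2, note that $m\le\sigma N/2$ implies that $Z_t\le\sigma k/2$ and that $Z_t$ is low. As $W$ is bounded, averaging (12) over time gives
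$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P\big(|X_s\cap H|\le\sigma N/2\big)\,ds\le\frac{2b}h\rho^{\sigma k/2-1}\le\frac12.$$
The long-run average of $\mathbb E|X_t|$ is thus at least $\sigma N/4$. ∎

### E. Proof of Theorem 4

Let $\xi^S$ be the contact process with rate $\beta$ and no imports, started from $S$. We use the following consequence of Lemma 2.3 and Theorem 2.4 of Mourrat and Valesin [16].

*There is a constant $K$ such that, for every $K'$, there are $T_0,\varepsilon_0>0$ with this property. For each fixed $\varepsilon\le\varepsilon_0$, with probability tending to one, every set of at least $K\varepsilon n$ vertices contains at least $\varepsilon n$ vertices lying in pairwise disjoint subgraphs. Within each subgraph, the contact process started from its vertex has expected size at least $K'$ at time $T_0$.*

Their results concern the configuration model. They transfer to uniform regular graphs because that model is simple with probability bounded away from zero.

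Take $K'=4K$ and $\sigma=\min\{K\varepsilon_0,1/2\}$. Apply the statement to finitely many values $\varepsilon=2^{-i}\varepsilon_0$. For each fixed $\eta\in(0,\sigma]$, we obtain with probability tending to one
$$\mathbb E|\xi^S_{T_0}|\ge2|S|\qquad\text{whenever }\eta n\le|S|\le\sigma n.\tag{13}$$

Define $\Lambda(S)=\int_0^{T_0}\mathbb E|\xi^S_t|\,dt$. For $v\notin S$,
$$c_3:=\int_0^{T_0}e^{-(1+\beta d)t}dt\ \le\ \Lambda(S\cup\{v\})-\Lambda(S)\ \le\ T_0e^{\beta dT_0}=:C_3.$$
The lower bound counts the time until the first recovery at $v$ or arrow into $v$. The upper bound follows from additivity of the contact process. Put $\eta=\min\{\sigma,c_3h/6\}$, and fix a graph satisfying (13).

Under the contact process, the drift of $\Lambda$ at $S$ is $\mathbb E|\xi^S_{T_0}|-|S|$. Now consider an obedient scheme, and write $m=|X_t|$ and $u=\sum_{v\notin X_t}a_v$. By (1), false alerts lower this drift by at most $C_3\beta du$. When $m\le\sigma n$, imports raise it by at least $c_3hn/2\ge3\eta n$.

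We use (13) when $m\ge\eta n$, and the trivial lower bound $-m$ when $m<\eta n$. In both cases, for $m\le\sigma n$,
$$\text{drift of }\Lambda\ \ge\ m+\eta n-C_3\beta du.$$
For every $m$, the drift is at least $-C_3m$.

Let $W=\log(\Lambda+c_3\eta n)$, and note that
$$c_3(m+\eta n)\le\Lambda+c_3\eta n\le C_3(m+\eta n).$$
The jumps of $\Lambda$ are bounded by $C_3$ and occur at total rate $O(n)$. Hence the drift of $W$ equals that of $\Lambda$ divided by $\Lambda+c_3\eta n$, up to an error $O(1/n)$ for fixed $h$.

Proposition 1 gives $\mathbb E[u\mid m]\le\bar\kappa m$. Set $\kappa_0=c_3/(2C_3^2\beta d)$. Conditionally on $m$, the expected drift of $W$ is then at least $1/(2C_3)-O(1/n)$ when $m\le\sigma n$, and at least $-C_3/c_3-O(1/n)$ otherwise.

Let $p$ be the lower limit of the time average of $\mathbb P(|X_t|>\sigma n)$. Since $W$ is bounded for fixed $n$,
$$\frac{1-p}{2C_3}\le\frac{C_3}{c_3}\,p+O(1/n).$$
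For large $n$, this gives $p\ge c_3/(2c_3+4C_3^2)$. The theorem follows with $y_0=\sigma c_3/(2c_3+4C_3^2)$, which does not depend on $h$. ∎

## References

[1] A. R. Hota, A. Satapathi, and U. Maitra, "Bayesian persuasion for containing SIS epidemics with asymptomatic infection," arXiv:2312.04182, 2023.

[2] U. Maitra, A. R. Hota, and P. E. Paré, "Optimal Bayesian persuasion for containing SIS epidemics," arXiv:2410.20303, 2024.

[3] "Discrete-time sequential persuasive game for containing SIS epidemic propagation," *Decision Analysis*, 2026, doi:10.1287/deca.2025.0496.

[4] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[5] D. Bergemann and S. Morris, "Information design: A unified perspective," *J. Econ. Lit.*, vol. 57, 2019.

[6] S. Pathak and A. A. Kulkarni, "A scalable Bayesian persuasion framework for epidemic containment on heterogeneous networks," arXiv:2207.11578, 2022.

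[7] F. de Véricourt, H. Gurkan, and S. Wang, "Informing the public about a pandemic," *Management Sci.*, vol. 67, 2021.

[8] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," in *Proc. IEEE INFOCOM*, 2005.

[9] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "An efficient curing policy for epidemics on graphs," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

[10] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "When is a network epidemic hard to eliminate?" *Math. Oper. Res.*, vol. 42, 2017.

[11] S. Chatterjee, D. Sivakoff, and M. Wascher, "The effects of individual versus community-influenced isolation on SIS epidemic persistence on finite random graphs," arXiv:2512.06175, 2025.

[12] G. de Meijere, A. Pugliese, G. Iñiguez, P. L. Simon, and I. Z. Kiss, "To trace or not to trace: Analytical insights from network-based contact-tracing models," arXiv:2603.04059, 2026.

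[13] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[14] M. Aizenman and P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA*, vol. 3, 2007.

[15] T. S. Mountford, "Existence of a constant for finite system extinction," *J. Stat. Phys.*, vol. 96, 1999.

[16] J.-C. Mourrat and D. Valesin, "Phase transition of the contact process on random regular graphs," *Electron. J. Probab.*, vol. 21, 2016. Statement numbers refer to arXiv:1405.0865.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[19] J. Böttcher, K. P. Pruessmann, A. Taraz, and A. Würfl, "Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs," *European J. Combin.*, vol. 31, 2010.

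[20] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, 1980.
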